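\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Oh}{\operatorname{O}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SD}{\textsl{$k$-KinClust1D-SD}}
\newcommand{\MD}{\textsl{$k$-KinClust1D-MD}}
\newcommand{\lat}{\textsc{LatticePartition}}
\newcommand{\alg}{\textsc{RoundAndDissolve}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
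\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{Approximation and complexity of kinetic clustering on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We are given $n$ points that move on the line at constant velocities, and must split them into $k$ clusters. The diameter of a cluster is the distance between its extreme points, integrated over a time interval. For minimizing the maximum diameter, we give a $(2+\eps)$-approximation that takes $\Oh(n\log n)$ arithmetic operations for each fixed $\eps>0$. This improves the ratio $2.71+\eps$ of Fernandes and Oshiro. We also answer their two complexity questions, with $k$ part of the input: the maximum diameter is NP-hard to approximate within $1.63$, while the sum of the diameters can be minimized exactly in polynomial time. The ratio $2+\eps$ extends to polynomial motion of fixed degree in any fixed dimension.
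\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A clustering problem asks for a division of a set into a few groups whose members are close to each other. When the elements move, one may want a single division that is good on average over a period of time. This paper concerns two problems of this kind.

Atallah~\cite{Ata85} studied points whose coordinates are polynomials of bounded degree~$\mu$ in the time. For such points, Har-Peled~\cite{HP04} computed a fixed partition into $k^{\mu+1}$ clusters whose radius, at each instant, is within a constant factor of the best radius for $k$ clusters. Durocher and Hassan~\cite{DH20} kept the number of clusters at $k$ and judged a clustering by its worst instant. For motions given by sequences of time-stamped positions, they proved NP-hardness already on the line.

Fernandes and Oshiro~\cite{FO16} introduced the problems we consider. The points move linearly on the line, and the diameter of a cluster is integrated over time. For the sum of the diameters, they gave an exact algorithm that is polynomial for fixed $k$, and a $(1+\lfloor k/2\rfloor)$-approximation for arbitrary $k$. For the maximum diameter, they obtained the ratio $(4+\sqrt2)/2+\eps\approx 2.71+\eps$. They left open whether either problem is NP-hard. We know of no later improvement on these results.

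Static clustering supplies several of our tools. Feder and Greene~\cite{FG88} proved hardness of approximation for the maximum diameter in the plane by turning the edges of a planar graph into chains of points. Abrahamsen et al.~\cite{AAB18} minimized the sum of the Euclidean perimeters of $k$ clusters in time $\Oh(n^{27})$, by a dynamic program over rectangles related to that of Gibson et al.~\cite{GKK12} for the sum of radii.

Our main result is a $(2+\eps)$-approximation for the maximum diameter (Theorem~\ref{thm:approx}). The classical $2$-approximations for $k$-center~\cite{Gon85,HS86} do not give this ratio, because the diameter of a kinetic cluster can exceed that of each of its pairs. The algorithms of~\cite{FO16} use balls and half-balls as clusters, and their ratios come from the sizes of these shapes. We instead compute clusters of nearly optimal diameter, allowing slightly too many. A matching argument then shows that the surplus clusters can be dissolved into the others while at most doubling the diameter bound.

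The same algorithm handles polynomial motion of fixed degree in a fixed finite-dimensional normed space (Theorem~\ref{thm:general}). In that generality, known results for static points exclude every ratio below $2$ unless P~$=$~NP. For linear motion on the line, we prove that the ratio $1.63$ is NP-hard to achieve (Theorem~\ref{thm:hard}). In the same setting, we minimize the sum of the diameters in polynomial time for arbitrary $k$ (Theorem~\ref{thm:sum}), by adapting the approach of~\cite{AAB18}.

Section~\ref{sec:model} describes the model and represents trajectories as points of a plane. Section~\ref{sec:sum} treats the sum of the diameters. Section~\ref{sec:max}, which can be read independently of it, treats the maximum diameter.

\section{The kinetic model and its parameter plane}
\label{sec:model}

The time interval is $[0,1]$. A \emph{trajectory} is an affine function of the time. We identify the point $p=(x,y)\in\Real^2$ with the trajectory
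\[ p(t)=x+y(4t-2). \]
So $x$ is the position at time $1/2$, and $y$ is a quarter of the velocity. The input is a set $S$ of $n$ distinct trajectories with rational coordinates, and a positive integer $k$. A \emph{$k$-clustering} is a partition of $S$ into at most $k$ nonempty sets, called \emph{clusters}. Following~\cite{FO16}, the \emph{diameter} of a nonempty compact set $P\subseteq\Real^2$ is
\[ \diam(P)=\int_0^1\Bigl(\max_{p\in P}p(t)-\min_{p\in P}p(t)\Bigr)\,\mathrm{d}t , \]
and $\diam(\emptyset)=0$. For a cluster, this is the area between the two envelopes of its trajectories, a rational number computable in polynomial time. The \emph{distance} between $p$ and $p'$ is $\diam(\{p,p'\})=\|p-p'\|$, where $\|p\|=\int_0^1|p(t)|\,\mathrm{d}t$. Integrating, we get
\begin{equation}\label{eq:norm}
\|(x,y)\|=\begin{cases}
|x|, & \text{if } |x|\geq 2|y|,\\
|y|+x^2/(4|y|), & \text{otherwise.}
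\end{cases}
\end{equation}
This norm is nondecreasing in $|x|$ and in $|y|$, and is at least $\|(x,y)\|_\infty=\max(|x|,|y|)$.

The diameter is monotone under inclusion, so a cover of $S$ by $k$ sets yields a $k$-clustering with no larger diameters. It is unchanged by translations and by taking convex hulls, and $\diam(cP)=c\diam(P)$ for $c>0$. We need four more properties.

\begin{lemma}\label{lem:basic}
Let $P$, $Q$, and $Z$ be nonempty compact subsets of $\Real^2$.
\begin{enumerate}
\item[(a)] If $Z\subseteq P\cap Q$, then $\diam(P\cup Q)\leq\diam(P)+\diam(Q)-\diam(Z)$.
\item[(b)] If the bounding box of $P$ has sides $\alpha$ and $\beta$, then $\max(\alpha,\beta)\leq\diam(P)\leq\alpha+\beta$.
\item[(c)] If each point of $P$ is within $\ell_\infty$-distance $\eta$ of a point of $Q$, then $\diam(P)\leq\diam(Q)+4\eta$.
\item[(d)] The diameter of three points is half the sum of their three pairwise distances.
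\end{enumerate}
\end{lemma}
\begin{proof}
At each time, the intervals spanned by $P$ and $Q$ both contain the interval spanned by $Z$. Integrating their lengths gives (a). The lower bound in (b) follows from~\eqref{eq:norm}. The upper bound in (b), and also (c), follow from $|x+y(4t-2)|\leq|x|+|y|\,|4t-2|$ and $\int_0^1|4t-2|\,\mathrm{d}t=1$. Finally, the identity in (d) holds for three real numbers, and we integrate it.
\end{proof}

\section{Minimizing the sum of the diameters}
\label{sec:sum}

For a family $\cC$ of sets of trajectories, let $\sd(\cC)=\sum_{C\in\cC}\diam(C)$.

\begin{prob}[\SD]
Given $S$ and $k$, compute a $k$-clustering $\cC$ of $S$ with the least value of $\sd(\cC)$.
\end{prob}

In the parameter plane, the diameter is a weighted average of widths, just as the Euclidean perimeter is by Cauchy's formula. This suggests the strategy of~\cite{AAB18,GKK12}: cut rectangles recursively by segments that meet few optimal clusters, and guess how the clusters cross the cuts. Those papers treat other cost functions, so we give a complete argument.

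\subsection{Light rectangles}

Fix an optimal $k$-clustering $\cC^*$. For $C\in\cC^*$, call $K_C=\conv(C)$ a \emph{hull}. Rectangles are closed, axis-parallel, and have nonempty interior. A horizontal or vertical segment is \emph{light} if it meets at most two hulls and its supporting line contains no point of $S$. A rectangle is \emph{light} if its four sides are.

\begin{lemma}\label{lem:cut}
Every rectangle $R$ is split by some light segment into two rectangles, each with at most $15/16$ of the perimeter of $R$. If $R$ is light, so are both parts.
\end{lemma}
\begin{proof}
Let $\cD$ consist of the clusters whose hulls meet $R$. Merging them cannot improve $\cC^*$. Adding their hulls to $R$ one at a time and using Lemma~\ref{lem:basic}(a), we get
\[ \sd(\cD)\leq\diam\Bigl(R\cup\bigcup_{C\in\cD}K_C\Bigr)
\leq\diam(R)+\sd(\cD)-\sum_{C\in\cD}\diam(K_C\cap R). \]
Hence $\sum_C\diam(K_C\cap R)\leq\diam(R)$.

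Suppose that $R$ has width $\alpha$ and height $\beta\leq\alpha$; the other case is symmetric. By Lemma~\ref{lem:basic}(b), the projections of the sets $K_C\cap R$ on the horizontal axis have total length at most $2\alpha$. So a vertical cut of $R$, chosen uniformly in the middle three quarters of its width, meets at most $8/3$ hulls on average. Thus the cuts that meet at most two hulls have positive probability, and one of them avoids the abscissas of $S$. Each part has width at most $7\alpha/8$, and $\alpha/8\geq(\alpha+\beta)/16$. The last assertion holds because a subsegment of a light segment is light.
\end{proof}

The \emph{edges} of a hull are its sides as a polygon. A hull that is a segment has one edge, and a hull that is a point has none. For $F\subseteq\Real^2$, let $E_C(F)\subseteq C$ be the set of ends of the edges of $K_C$ that meet $F$. If a light segment $s$ meets an edge of $K_C$, it does so at an end of the segment $K_C\cap s$, and this point lies on no other edge of $K_C$. In particular, $\sum_C|E_C(s)|\leq8$.

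A \emph{marking} of a light rectangle $R$ assigns a set $Z_C\subseteq C$ to each $C\in\cC^*$, with $\sum_C|Z_C|\leq48$, such that
\begin{equation}\label{eq:marking}
K_C\cap\partial R\subseteq\conv(Z_C)
\qquad\text{and}\qquad
Z_C\cap R\subseteq E_C(\partial R)\subseteq Z_C .
\end{equation}

\begin{lemma}\label{lem:marking}
Let $(Z_C)$ be a marking of a light rectangle $R$, and let the light segment $s$ split $R$ into $R_1$ and $R_2$. Put $W_C=Z_C\cup E_C(s)$. Then, for $i=1,2$:
\begin{enumerate}
\item[(a)] $W_C\subseteq Z_C\cup(C\cap R)$ for every $C$;
\item[(b)] $R_i$ has a marking $(Z^i_C)$ with $W_C\cap R_i\subseteq Z^i_C\subseteq W_C$ for every $C$;
\item[(c)] if $S\cap R_i=S\cap R$, then $(Z_C)$ is itself a marking of $R_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
An edge of $K_C$ that meets $s$ either has both ends in $R$, or meets $\partial R$ and so has both ends in $Z_C$. This proves (a).

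Let $F=\partial R\cup s$. Each end of $K_C\cap s$ lies on $\partial R$ or on an edge of $K_C$, so $K_C\cap F\subseteq\conv(W_C)$. Also, $W_C\cap R\subseteq E_C(F)\subseteq W_C$. The set $F$ contains $\partial R_i$ and misses the interior of $R_i$. So an edge that meets $F$ and has an end in $R_i$ must meet $\partial R_i$. Therefore
\begin{equation}\label{eq:W}
K_C\cap\partial R_i\subseteq\conv(W_C)
\qquad\text{and}\qquad
W_C\cap R_i\subseteq E_C(\partial R_i)\subseteq W_C .
\end{equation}

Form $Z^i_C$ from $E_C(\partial R_i)$ as follows. For each corner of $R_i$ that lies in $K_C$ but on none of its edges, add at most three points of $W_C$ whose convex hull contains that corner. For each side $s'$ of $R_i$, both ends of $K_C\cap s'$ now lie in $\conv(Z_C^i)$. Together with~\eqref{eq:W}, this gives all the inclusions needed in (b). At most eight pairs formed by a side and a hull intersect. Each intersection has at most two ends, and each end accounts for at most three points. So at most $48$ points are used, which proves (b).

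Under the hypothesis of (c), an edge with both ends in $R$ lies in the interior of $R_i$ and misses $s$. Thus $W_C=Z_C$, and (c) follows from~\eqref{eq:W}.
\end{proof}

\subsection{The recurrence}

A \emph{subproblem} is a triple $(Y,\cZ,j)$. Here $Y$ is a nonempty intersection of $S$ with a rectangle, $\cZ$ is a family of disjoint nonempty subsets of $S$ with at most $48$ points in total, and $0\leq j\leq n$. A \emph{solution} consists of a set $Z^+$ with $Z\subseteq Z^+\subseteq S$ for each $Z\in\cZ$, and at most $j$ further subsets of $S$, which all together cover $Y$. Its \emph{cost} is the sum of the diameters of all these sets, minus $\sd(\cZ)$.

For $|Y|=1$, let $T(Y,\cZ,j)$ be the least cost of a solution. This is $0$ if $j\geq1$, and otherwise is $\min_{Z\in\cZ}(\diam(Z\cup Y)-\diam(Z))$. An empty minimum is $+\infty$. For $|Y|\geq2$, let
\begin{equation}\label{eq:rec}
T(Y,\cZ,j)=\min\bigl\{\sd(\cW)-\sd(\cZ)+T(Y_1,\cZ_1,j_1)+T(Y_2,\cZ_2,j_2)\bigr\},
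\end{equation}
where the minimum is over the families $\cW$ and the pairs of subproblems such that:
\begin{itemize}
\item a horizontal or vertical line partitions $Y$ into $Y_1$ and $Y_2$;
\item $\cW$ arises from $\cZ$ by successively inserting at most eight new points of $S$, each into an existing set or as a new singleton;
\item each member of $\cZ_1\cup\cZ_2$ is contained in a member of $\cW$;
\item $|\cW|-|\cZ|+j_1+j_2\leq j$.
\end{itemize}

\begin{lemma}\label{lem:sound}
If $T(Y,\cZ,j)$ is finite, then $(Y,\cZ,j)$ has a solution of cost at most $T(Y,\cZ,j)$.
\end{lemma}
\begin{proof}
We use induction on $|Y|$, the case $|Y|=1$ being the definition. Take a minimizing choice in~\eqref{eq:rec}, and the solutions of the two subproblems given by induction. Start from $\cW$. For $i=1,2$ and each $Z\in\cZ_i$, merge $Z^+$ into the set that grew from the member of $\cW$ containing $Z$. By Lemma~\ref{lem:basic}(a), this raises the diameter by at most $\diam(Z^+)-\diam(Z)$. Then include the further sets of both solutions. The result is a solution of the required cost.
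\end{proof}

\begin{lemma}\label{lem:complete}
Let $(Z_C)$ be a marking of a light rectangle $R$ that meets $S$. Let $\cZ$ consist of the nonempty sets $Z_C$, and let $j$ count the clusters with $Z_C=\emptyset\neq C\cap R$. Then
\[ T(S\cap R,\cZ,j)\leq\sum_{C\in\cC^*}\bigl(\diam(Z_C\cup(C\cap R))-\diam(Z_C)\bigr). \]
\end{lemma}
\begin{proof}
We use induction on $|S\cap R|$. The right side is the cost of a solution, which settles the case $|S\cap R|=1$.

Otherwise, split $R$ by Lemma~\ref{lem:cut}. If one part contains all of $S\cap R$, replace $R$ by that part. By Lemma~\ref{lem:marking}(c), this does not change the statement to be proved. Perimeters shrink geometrically, so we eventually reach a split in which both $R_1$ and $R_2$ meet $S$. Take $W_C$ and $Z^i_C$ from Lemma~\ref{lem:marking}. Let $\cW$ consist of the nonempty sets $W_C$, and define $\cZ_i$ and $j_i$ from the marking of $R_i$.

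Suppose $j_i$ counts $C$. By~\eqref{eq:marking}, $K_C$ misses $\partial R_i$, so it lies in the interior of $R_i$. Hence $W_C=W_C\cap R_i\subseteq Z_C^i=\emptyset$. So $C$ is counted by $j$, and not by $j_{3-i}$. By Lemma~\ref{lem:marking}(a), $j$ also counts each of the $|\cW|-|\cZ|$ clusters with $Z_C=\emptyset\neq W_C$. Thus our choice is allowed in~\eqref{eq:rec}.

Fix $C$ and drop it from the subscripts. Put $P_i=C\cap R_i$ and $B=Z\cup(C\cap R)$. By induction, it suffices to prove that
\begin{equation}\label{eq:tight}
\diam(W)+\sum_{i=1}^2\bigl(\diam(Z^i\cup P_i)-\diam(Z^i)\bigr)\leq\diam(B).
\end{equation}
If $j_1$ or $j_2$ counts $C$, both sides equal $\diam(C)$. So assume that $Z^i\neq\emptyset$ whenever $P_i\neq\emptyset$. We may also assume $W\neq\emptyset$, as otherwise the left side is zero. For a linear function $\varphi$ on the plane, write $h(P)=\max_{p\in P}\varphi(p)$. We claim that
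\[ h(W)+\sum_{i\,:\,P_i\neq\emptyset}\max\{0,\,h(P_i)-h(Z^i)\}\leq h(B). \]
Adding this for $\varphi(p)=p(t)$ and $\varphi(p)=-p(t)$, and integrating, gives~\eqref{eq:tight}.

If the sum is zero, the claim follows from $W\subseteq B$. Otherwise $\varphi(p)=h(P_i)>h(Z^i)$ for some $i$ and some $p\in P_i$. For each $p'\in C\setminus R_i$, the segment $pp'$ contains a point $z$ of $K_C\cap\partial R_i$. As $\varphi(z)\leq h(Z^i)<\varphi(p)$, we have $\varphi(p')\leq h(Z^i)$. So all maximizers of $\varphi$ on $C$ lie in $P_i$, which shows that only one term of the sum is positive. Since $W\cap R_i\subseteq Z^i$, we also get $h(W)\leq h(Z^i)$. The left side of the claim is therefore at most $h(P_i)\leq h(B)$.
\end{proof}

\begin{thm}\label{thm:sum}
The \SD{} can be solved exactly in polynomial time, with $k$ part of the input.
\end{thm}
\begin{proof}
We may assume $k\leq n$. A rectangle containing $S$ in its interior is light, and the empty sets form a marking of it. So Lemma~\ref{lem:complete} gives $\min_{j\leq k}T(S,\emptyset,j)\leq\sd(\cC^*)$. The proof of Lemma~\ref{lem:sound} constructs a cover by at most $k$ sets of no larger cost, and hence an optimal $k$-clustering.

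There are $\Oh(n^4\cdot n^{48}\cdot n)$ subproblems, and $\Oh(n\cdot n^8\cdot n^2)$ choices in~\eqref{eq:rec}. We evaluate them in increasing order of $|Y|$. Each finite value is a signed sum of $\Oh(n)$ diameters of subsets of $S$, so it is a rational number of polynomial size.
\end{proof}

\section{Minimizing the maximum diameter}
\label{sec:max}

For a clustering $\cC$, let $\md(\cC)=\max_{C\in\cC}\diam(C)$.

\begin{prob}[\MD]
Given $S$ and $k$, compute a $k$-clustering $\cC$ of $S$ with the least value of $\md(\cC)$.
\end{prob}

We write $\md^*(S,k)$ for this least value, and assume $k<n$. Our algorithm uses only the following properties of $\diam$ on nonempty finite subsets of $\Real^q$, for fixed positive integers $q$ and $\lambda$. By Section~\ref{sec:model}, they hold with $q=2$ and $\lambda=4$.
\begin{enumerate}
\item[(P1)] The diameter is monotone, zero on singletons, invariant under translations, and positively homogeneous.
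\item[(P2)] If $P\cap Q\neq\emptyset$, then $\diam(P\cup Q)\leq\diam(P)+\diam(Q)$.
\item[(P3)] If $p,p'\in P$, then $\|p-p'\|_\infty\leq\diam(P)$.
\item[(P4)] If each point of $P$ is within $\ell_\infty$-distance $\eta$ of a point of $Q$, then $\diam(P)\leq\diam(Q)+\lambda\eta$.
\end{enumerate}
Running times count arithmetic operations, including rounding to an integer.

\subsection{Dissolving the surplus clusters}
\label{sec:lattice}

We begin with a set $X\subseteq\Int^q$ of at most $n$ points and a positive integer $w$. In this subsection, distances are measured in $\ell_\infty$. Call a set \emph{small} if its diameter is at most $w$. The \emph{anchor} of a cluster is its lexicographically least point. Put
\[ M=(12w+1)^q\qquad\text{and}\qquad L=6qwM. \]
A \emph{window} is a set $z+\{0,\dots,L-1\}^q$ with $z\in\Int^q$.

Let $\cA$ be a partition of $X$ into small clusters. A window is \emph{improvable} if the union of the clusters anchored in it can be partitioned into fewer small clusters. We call $\cA$ \emph{stable} if no window is improvable.

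A cluster $A\in\cA$ is \emph{dissolvable} if it has a partition into nonempty sets $P_1,\dots,P_m$, and there are distinct clusters $A_1,\dots,A_m\in\cA\setminus\{A\}$, such that $\diam(A_i\cup P_i)\leq2w$ for all $i$. The clusters $A_i$ are the \emph{hosts}. To \emph{dissolve} $A$ is to delete it and add each $P_i$ to its host. By (P3), a point of $P_i$ is within $w$ of the anchor of $A$ and within $2w$ of the anchor of $A_i$. So these two anchors are within $3w$ of each other.

\begin{tabbing}
\qquad\=\qquad\=\kill
\lat$(X,w)$\\
\>$\cA\gets\{\{p\}:p\in X\}$\\
\>\textbf{while} some window is improvable \textbf{do}\\
\>\>replace the clusters anchored in it by fewer small clusters\\
\>let $\cD$ be a maximal family of dissolvable clusters of $\cA$\\
\>\>whose anchors are pairwise more than $6w$ apart\\
\>dissolve all clusters of $\cD$ and \textbf{return} the resulting partition
\end{tabbing}

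The next lemma says that each surplus cluster of a stable partition forces $M$ clusters to be dissolvable. Comparing a local optimum with a global one through a bipartite graph is a standard idea in geometric local search~\cite{CH12,MR10}, and the random tiling in the proof is the shifting technique of Hochbaum and Maass~\cite{HM85}. Applied to all of $\cA$, they would give only $|\cA|\leq(1+1/M)k$. We apply them just to the clusters that a maximum matching can miss.

\begin{lemma}\label{lem:many}
If $X$ has a $k$-clustering with small clusters and $\cA$ is stable, then at least $M(|\cA|-k)$ clusters of $\cA$ are dissolvable.
\end{lemma}
\begin{proof}
Let $\cB$ be such a $k$-clustering. Form the bipartite graph on disjoint copies of $\cA$ and $\cB$ in which two clusters are adjacent if they share a point. Let $N(\cdot)$ denote neighborhoods in this graph. Fix a maximum matching, and let $\nu\geq|\cA|-k$ be the number of unmatched clusters of $\cA$.

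Let $\cA'\subseteq\cA$ consist of these $\nu$ clusters and all clusters of $\cA$ reachable from them by alternating paths. Put $\cB'=N(\cA')$. As there is no augmenting path, each member of $\cB'$ is matched, and its partner is in $\cA'$. Conversely, each matched member of $\cA'$ has its partner in $\cB'$. Hence
\begin{equation}\label{eq:deficiency}
|\cA'|=|\cB'|+\nu .
\end{equation}

We first show that every $A\in\cA'$ is dissolvable. Switching along an alternating path gives a maximum matching that misses $A$. It must match the neighbors $B_1,\dots,B_m$ of $A$ to distinct clusters $A_1,\dots,A_m$ other than $A$. The sets $P_i=A\cap B_i$ partition $A$. Since $A_i$ meets $B_i$, property (P2) gives
\[ \diam(A_i\cup P_i)\leq\diam(A_i\cup B_i)\leq2w. \]

It remains to show that $|\cA'|\geq M\nu$. Choose $z$ uniformly in $\{0,\dots,L-1\}^q$, and tile $\Int^q$ by the windows whose least points lie in $z+L\Int^q$. For a tile $Q$, let $\cA'_Q$ consist of the members of $\cA'$ anchored in $Q$. The small sets in $N(\cA'_Q)$ cover the union of $\cA'_Q$. So $|\cA'_Q|\leq|N(\cA'_Q)|$, for otherwise their intersections with that union could replace $\cA'_Q$, and $Q$ would be improvable. Summing over the tiles,
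\[ |\cA'|\leq\sum_{B\in\cB'}\bigl|\{Q: B\in N(\cA'_Q)\}\bigr| . \]

By (P3), the anchors of the neighbors of a fixed $B$ are pairwise within $3w$. They thus lie in a cube of side $3w$ with integer corners. In each coordinate, the expected number of tile boundaries crossing this cube is $3w/L$, and the coordinates are independent. So the expected number of tiles meeting the cube is
\[ \Bigl(1+\frac{3w}{L}\Bigr)^q=\Bigl(1+\frac1{2qM}\Bigr)^q\leq e^{1/(2M)}\leq1+\frac1M . \]
Therefore $|\cA'|\leq(1+1/M)|\cB'|$. By~\eqref{eq:deficiency}, $M\nu\leq|\cB'|\leq|\cA'|$.
\end{proof}

\begin{lemma}\label{lem:lattice}
\lat$(X,w)$ returns a partition of $X$ into clusters of diameter at most $2w$. If $X$ has a $k$-clustering with small clusters, this partition has at most $k$ clusters. The algorithm needs $2^{\poly(w)}n\log n$ operations, counting as one operation the comparison of $w$ or $2w$ with the diameter of $\poly(w)$ points.
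\end{lemma}
\begin{proof}
Hosts are anchored within $3w$ of the anchor of the cluster they serve. So no cluster is a host for two members of $\cD$, and no member of $\cD$ is a host. The dissolutions therefore do not interfere, and they leave $|\cA|-|\cD|$ clusters of diameter at most $2w$.

By maximality, each dissolvable cluster is anchored within $6w$ of the anchor of a member of $\cD$. There are $M$ lattice points within $6w$ of a given one, and distinct clusters have distinct anchors. Hence at most $M|\cD|$ clusters are dissolvable. If $X$ has a $k$-clustering with small clusters, Lemma~\ref{lem:many} then gives $|\cD|\geq|\cA|-k$.

For the running time, store $X$ in a balanced search tree, with a pointer from each point to its cluster. Keep a list of windows to be tested, initially the at most $nL^q$ windows that meet $X$. The clusters anchored in a window lie within $w$ of it, so they have at most $(L+2w)^q=\poly(w)$ points in total, and we test the window by exhaustive search. There are fewer than $n$ improvements. Each affects at most $(2L+2w)^q$ windows, which we put back on the list. Finally, we build $\cD$ greedily. For each cluster, this needs an exhaustive search among $\poly(w)$ nearby points.
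\end{proof}

\subsection{The approximation}

We reduce to the lattice case by scaling and rounding. To find the scale, we use the algorithm of Feder and Greene~\cite{FG88}. In fixed dimension and time $\Oh(n\log n)$, it covers $S$ by $k$ Euclidean balls whose common radius $r$ is at most twice the least possible. By (P4), the points of $S$ in one ball have diameter at most $\lambda r$. By (P3), each optimal cluster fits in a ball of radius $q\md^*(S,k)$. Hence
\begin{equation}\label{eq:estimate}
0<r/(2q)\leq\md^*(S,k)\leq\lambda r .
\end{equation}

\begin{tabbing}
\qquad\=\qquad\=\kill
\alg$_\eps(S,k)$\\
\>$u\gets\lceil6\lambda/\eps\rceil$; \quad $D\gets r/(2q)$\\
\>\textbf{repeat}\\
\>\>for each $p\in S$, let $\pi(p)$ be $(u/D)p$ with its coordinates rounded to nearest integers\\
\>\>$\cC\gets{}$\lat$(\pi(S),\,u+\lambda)$\\
\>\>\textbf{if} $|\cC|\leq k$ \textbf{then return} $\{\pi^{-1}(C):C\in\cC\}$\\
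\>\>$D\gets(1+\eps/6)D$
\end{tabbing}

\begin{thm}\label{thm:approx}
For every rational $\eps\in(0,1]$, \alg$_\eps$ is a $(2+\eps)$-approximation for the \MD. It is deterministic and takes $2^{\poly(1/\eps)}\,n\log n$ arithmetic operations on numbers of polynomial size.
\end{thm}
\begin{proof}
Suppose $D\geq\md^*(S,k)$. By (P1) and (P4), the images under $\pi$ of the optimal clusters have diameter at most $u+\lambda/2$, and they cover $\pi(S)$. By Lemma~\ref{lem:lattice}, the algorithm stops. So, by~\eqref{eq:estimate}, there are $\Oh(1/\eps)$ iterations, and the final value of $D$ is at most $(1+\eps/6)\md^*(S,k)$.

Each cluster of the final $\cC$ has diameter at most $2(u+\lambda)$. By (P4), its preimage has diameter at most
\[ \frac Du\Bigl(2(u+\lambda)+\frac\lambda2\Bigr)
\leq\Bigl(2+\frac\eps2\Bigr)\Bigl(1+\frac\eps6\Bigr)\md^*(S,k)
\leq(2+\eps)\md^*(S,k). \]
The running time follows from Lemma~\ref{lem:lattice} with $w=u+\lambda=\Oh(1/\eps)$.
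\end{proof}

Fernandes and Oshiro also proposed studying points that move in the plane or in space. Fix a dimension $d$, a degree $\mu$, and a norm $|\cdot|$ on $\Real^d$. Let the trajectories be maps $[0,1]\to\Real^d$ whose coordinates are polynomials of degree at most $\mu$, and define
\[ \diam(P)=\int_0^1\max_{p,p'\in P}|p(t)-p'(t)|\,\mathrm{d}t . \]

\begin{thm}\label{thm:general}
For fixed $d$, $\mu$, $|\cdot|$, and $\eps>0$, a $k$-clustering of $n$ such trajectories whose maximum diameter is within a factor $2+\eps$ of the optimum can be found with $\Oh(n\log n)$ arithmetic operations.
\end{thm}
\begin{proof}
The trajectories form a vector space of dimension $q=d(\mu+1)$, on which $p\mapsto\int_0^1|p(t)|\,\mathrm{d}t$ is a norm. As coordinates, take the coefficients multiplied by a fixed positive rational number. By the equivalence of norms, (P3) holds if this number is small enough. Property (P4) then holds for any integer
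\[ \lambda\geq2\max\{|p(t)|:\|p\|_\infty\leq1,\ 0\leq t\leq1\}. \]
Property (P1) is clear, and (P2) follows from the triangle inequality at each time.

The algorithm uses $\diam$ only to compare the diameters of lattice sets with $w$ and $2w$. By (P3), there are finitely many lattice sets of diameter at most $2w$, up to translation. So the outcomes of these comparisons form a finite table, independent of the input, which we build into the algorithm. The proof of Theorem~\ref{thm:approx} now applies unchanged.
\end{proof}

The constant $2$ in Theorem~\ref{thm:general} cannot be lowered unless P~$=$~NP. Already for motionless points, every ratio below $2$ is NP-hard to achieve in the plane with the $\ell_1$ or $\ell_\infty$ norm~\cite{FG88}, and in three-dimensional Euclidean space~\cite{Gon85}.

\subsection{Hardness of approximation}

We return to linear motion on the line, with distances given by~\eqref{eq:norm}. The reduction follows the plan of Feder and Greene~\cite{FG88}, with chains for the edges of a graph and triangles for its vertices. Our triangle is fitted to the norm~\eqref{eq:norm}, and its analysis uses the diameters of triples as well as pairs.

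Deciding whether a planar graph $G$ of maximum degree three has a vertex cover of size at most $\kappa$ is NP-complete~\cite{GJ77}. We may assume that $G$ has no isolated vertex. In polynomial time, one can draw $G$ without crossings on an integer grid of polynomial size, with the edges following grid lines~\cite{TT89}.

We may also assume that no edge leaves a vertex upwards. To turn the edges at a vertex by a right angle, magnify the drawing by $10$ and take the vertex as the origin. Replace an initial segment from $(0,0)$ to $(2,0)$ by the path $(0,0),(0,1),(2,1),(2,0)$, and use rotated copies of this path for the other directions. No crossing is created, and three rounds of such turns suffice.

Now magnify the drawing by $1000$. A \emph{piece} is a maximal straight part of an edge. Pieces have length at least $1000$, and two pieces without a common end are at $\ell_\infty$-distance at least $1000$. The set $S$ consists of the following points.
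\begin{itemize}
\item At each vertex, taken as the origin, every incident edge gets a \emph{terminal} and a \emph{gate}. For an edge leaving to the right ($+$) or to the left ($-$), these are
\[ p_\pm=(\pm0.33,\,-0.64)\qquad\text{and}\qquad g_\pm=(\pm1.29,\,0). \]
For an edge leaving downwards, they are $p_0=(0,-1.265)$ and $g_0=(0,-2.265)$.
\item At each bend, we place a point on the horizontal piece at distance $1$ from the bend, and a point on the vertical piece at distance $1/2$ from it.
\item Each piece now has a gate or a bend point near each end, at some distance $\ell\geq995$ from each other. We add points dividing the segment between them into $\lceil\ell\rceil$ or $\lceil\ell\rceil+1$ equal steps. In both cases, the steps have length between $0.99$ and $1$.
\end{itemize}
The points of an edge $e$ form a \emph{chain} from one terminal to the other. We choose the numbers of steps so that this chain has an odd number $2m_e+1$ of points. Its $2m_e-1$ points other than the terminals are \emph{inner} points. Let $k=\kappa+\sum_em_e$. The construction takes polynomial time.

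\begin{lemma}\label{lem:gadget}
Two consecutive points of a chain have diameter at most $1$, and so do the terminals of a vertex. Conversely, a subset of $S$ with at least two points and diameter at most $1.63$ is one of the following: a set of terminals of one vertex, two consecutive points of a chain, or a gate and a terminal of the same vertex.
\end{lemma}
\begin{proof}
Formula~\eqref{eq:norm} gives $\|(1,1/2)\|=1$ for the step at a bend, and
\begin{align*}
\|p_+-p_-\|&=0.66, & \|p_\pm-p_0\|&=0.66856, & \|g_\pm-p_\pm\|&=\|g_0-p_0\|=1,\\
\|g_\pm-p_\mp\|&=1.62, & \|g_\pm-p_0\|&>1.593, & \|g_0-p_\pm\|&>1.64 .
\end{align*}
By Lemma~\ref{lem:basic}(d), $\diam(\{p_+,p_-,p_0\})=0.99856$. This proves the first assertion.

Call two points \emph{close} if their distance is at most $1.63$. Nonconsecutive inner points of one piece are at least $1.98$ apart. For two pieces meeting at a bend, nonconsecutive inner points on different pieces are at distance at least
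\[ \min\{\|(1.99,\,0.5)\|,\ \|(1,\,1.49)\|\}>1.65 . \]
Inner points on different pieces at a vertex are at least $2.265$ apart, and pieces without a common end are far apart. So close inner points are consecutive in a chain. Moreover, a terminal is at distance at least $1.95$ from every point other than the terminals and gates of its vertex. This settles the sets of two points.

It also follows that three pairwise close points are either three terminals, or a gate and two terminals, of one vertex. In the second case the gate is not $g_0$, so by symmetry it is $g_+$. For the terminals $\{p_+,p_-\}$, $\{p_+,p_0\}$, and $\{p_-,p_0\}$, the three distances add up to at least
\[ 1+1.62+0.66,\qquad 1+1.593+0.668,\qquad\text{and}\qquad 1.62+1.593+0.668, \]
respectively. Each sum exceeds $3.26$, so the diameter exceeds $1.63$ by Lemma~\ref{lem:basic}(d). Thus a set of three or more points with diameter at most $1.63$ consists of terminals of one vertex.
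\end{proof}

\begin{thm}\label{thm:hard}
With $k$ part of the input, it is NP-hard to distinguish instances of the \MD{} with $\md^*(S,k)\leq1$ from those with $\md^*(S,k)>1.63$. In particular, the problem is NP-hard, and it has no polynomial-time $1.63$-approximation unless P~$=$~NP.
\end{thm}
\begin{proof}
Let $U$ be a vertex cover of $G$ with $|U|\leq\kappa$. For each $v\in U$, take the set of terminals of $v$. For each edge $e$, omit from its chain one terminal at a vertex of $U$, and group the other points into $m_e$ consecutive pairs. These at most $k$ sets cover $S$, so $\md^*(S,k)\leq1$.

Conversely, take a $k$-clustering with maximum diameter at most $1.63$. Let $U$ be the set of vertices $v$ such that some cluster consists only of terminals of $v$. By Lemma~\ref{lem:gadget}, a cluster with an inner point has at most two points, and has inner points of only one chain. Let $c_e$ be the number of clusters with an inner point of $e$. Then $c_e\geq m_e$ and $|U|+\sum_ec_e\leq k$.

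If $v\notin U$, each terminal of $v$ forms a cluster with a gate of $v$. As $v$ has equally many gates and terminals, every gate of $v$ is paired with a terminal. So, if neither end of $e$ is in $U$, the clusters counted by $c_e$ contain $2m_e+1$ points, and $c_e\geq m_e+1$. Adding to $U$ one end of each such edge gives a vertex cover of size at most $|U|+\sum_e(c_e-m_e)\leq\kappa$.
\end{proof}

\section{Final comments}

For linear motion on the line, the two objectives of~\cite{FO16} behave differently. The \SD{} is solvable in polynomial time, while the approximation threshold of the \MD{} lies between $1.63$ and $2$ if P~$\neq$~NP. We have not closed this gap. Properties (P1)--(P4) also hold for the static $\ell_\infty$ diameter in the plane, where $2$ is optimal. So a better ratio would need some further feature of the kinetic diameter, such as Lemma~\ref{lem:basic}(a) or~(d).

The running times also leave room for improvement. The polynomial in Theorem~\ref{thm:sum} has a high degree, which we did not try to reduce. We also do not know whether the dependence on $1/\eps$ in Theorem~\ref{thm:approx} can be made polynomial, or whether the ratio $2$ itself can be attained.

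\begin{thebibliography}{GKK{$^+$}12}

\bibitem[AAB{$^+$}18]{AAB18}
M.~Abrahamsen, A.~Adamaszek, K.~Bringmann, V.~Cohen-Addad, M.~Mehr, E.~Rotenberg, A.~Roytman, and M.~Thorup, \emph{Fast fencing}, Proc. 50th STOC, 2018, pp.~564--573. arXiv:1804.00101.

\bibitem[Ata85]{Ata85}
M.~Atallah, \emph{Some dynamic computational geometry problems}, Comput. Math. Appl. \textbf{11} (1985), 1171--1181.

\bibitem[CH12]{CH12}
T.~M. Chan and S.~Har-Peled, \emph{Approximation algorithms for maximum independent set of pseudo-disks}, Discrete Comput. Geom. \textbf{48} (2012), 373--392.

\bibitem[DH20]{DH20}
S.~Durocher and M.~Y. Hassan, \emph{Clustering moving entities in Euclidean space}, Proc. SWAT 2020, LIPIcs, vol.~162, article~22.

\bibitem[FG88]{FG88}
T.~Feder and D.~Greene, \emph{Optimal algorithms for approximate clustering}, Proc. 20th STOC, 1988, pp.~434--444.

\bibitem[FO16]{FO16}
C.~G. Fernandes and M.~T.~I. Oshiro, \emph{Kinetic clustering of points on the line}, Theor. Comput. Sci. \textbf{639} (2016), 60--71. arXiv:1512.04303.

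\bibitem[GJ77]{GJ77}
M.~R. Garey and D.~S. Johnson, \emph{The rectilinear Steiner tree problem is NP-complete}, SIAM J. Appl. Math. \textbf{32} (1977), 826--834.

\bibitem[GKK{$^+$}12]{GKK12}
M.~Gibson, G.~Kanade, E.~Krohn, I.~A. Pirwani, and K.~Varadarajan, \emph{On clustering to minimize the sum of radii}, SIAM J. Comput. \textbf{41} (2012), 47--60.

\bibitem[Gon85]{Gon85}
T.~Gonzalez, \emph{Clustering to minimize the maximum intercluster distance}, Theor. Comput. Sci. \textbf{38} (1985), 293--306.

\bibitem[HM85]{HM85}
D.~Hochbaum and W.~Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM \textbf{32} (1985), 130--136.

\bibitem[HP04]{HP04}
S.~Har-Peled, \emph{Clustering motion}, Discrete Comput. Geom. \textbf{31} (2004), 545--565.

\bibitem[HS86]{HS86}
D.~Hochbaum and D.~Shmoys, \emph{A unified approach to approximation algorithms for bottleneck problems}, J. ACM \textbf{33} (1986), 533--550.

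\bibitem[MR10]{MR10}
N.~H. Mustafa and S.~Ray, \emph{Improved results on geometric hitting set problems}, Discrete Comput. Geom. \textbf{44} (2010), 883--895.

\bibitem[TT89]{TT89}
R.~Tamassia and I.~G. Tollis, \emph{Planar grid embedding in linear time}, IEEE Trans. Circuits Syst. \textbf{36} (1989), 1230--1234.

\end{thebibliography}

\end{document}
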